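# Tight size bounds for merge SOMs that simulate finite automata with a fixed delay of at least two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strickert and Hammer showed that a merge self-organizing map (MSOM) with $L_1$-norm can simulate any finite automaton with $n$ states and $k$ input symbols, using $O(nk)$ neurons, dimension $nk+4$, and delay 4. We determine the worst-case number of neurons for all $n,k\ge2$ and every fixed delay $D\ge 2$, up to a factor depending only on $D$. It is
$$\max\Big\{n,\ \min\big\{(n^2k)^{D/(3D-1)},\ (n^{2D}k^{D-1})^{1/(3D-2)},\ n^{1+1/D}\big\}\Big\}.$$
Thus $O(n)$ neurons suffice for up to $n^{1-1/D}$ symbols, and $O(n^{1+1/D})$ neurons suffice for every alphabet. The upper bound holds for all balance and merge parameters in $(0,1)$, both for the $L_1$-norm and for the squared Euclidean distance. In the latter case dimension $3k+1$ is enough. The lower bound holds for every distance measure, dimension, and encoding. The results concern representation with real weights, not learning.

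*Key words:* Self-organizing map, merge context, finite automata, delay, size bounds, routing.

## 1 Introduction

A recursive self-organizing map processes a sequence by a series of competitions among its neurons. In the merge SOM (MSOM) of Strickert and Hammer [16], each competition depends on the current input and on the previous winner. A trained map is therefore a finite state machine, but of a special kind: the score of a neuron is the *sum* of a term for the input and a term for the past. An arbitrary transition table need not have this additive form.

The main capacity result of [16], its Theorem 2, overcomes this restriction with additional neurons and additional time. An automaton with $n$ states and $k$ symbols is simulated by $O(nk)$ neurons in dimension $nk+4$, with four competitions per symbol. The construction spends neurons on every entry of the transition table. It also uses the $L_1$-norm in place of the squared Euclidean distance with which MSOM is defined and trained, and it sets both model parameters to $1/2$. The obvious lower bound is only $n$ neurons.

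This article closes the gap, up to a constant factor, for every fixed delay $D\ge2$ and all $n,k\ge2$. For the delay 4 used in [16], a linear number of neurons suffices up to $k=n^{3/4}$, and no alphabet requires more than $O(n^{5/4})$. For $k=n$, the bound $O(n^2)$ is replaced by the exact order $n^{12/11}$. Even with delay 2, the order is only $n^{6/5}$. The constructions work for the $L_1$-norm and for the original Euclidean model, where the dimension no longer depends on the number of states.

## 2 Related Work

We first recall results on the simulation of automata, and then the sources of the techniques used below.

### *2.1 Neural simulation of automata*

**Recursive self-organizing maps** are compared with respect to their context models and capacities in [10,11,12]. The closest result is Theorem 2 of [16], described above. We are not aware of an improvement of its neuron bound, or of an earlier superlinear lower bound for MSOM.

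**Threshold networks** have a developed size theory for automata simulation [2,14]. They can distribute a state over many active neurons, so fewer than $n$ neurons may suffice. An MSOM remembers only one winner, and those bounds do not transfer.

### *2.2 Combinatorial tools*

**Reconstruction from counts** underlies our lower bound. It is a known principle that the unique optimum of an additive score is determined by its marginal counts. It appears in discrete tomography [7], for tropical hyperplane arrangements [4, Theorem 2.9], and for coherent matching fields [17], where Allamigeon et al. use it for counting [1, Lemma 2.1]. We apply it to $D$ consecutive competitions, and we borrow the word *coherent* from [17].

**Switching networks** of depth $D$ need $\Omega(n^{1+1/D})$ edges to connect $n$ inputs to $n$ outputs in all ways, and this is attained up to logarithmic factors [5,15]. The same exponent occurs here for large alphabets, in a different model and without logarithms. Our constructions use radix sorting and randomized routing in the spirit of Valiant [18].

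**Monotone sets** in a table can each be served by one neuron. This is a discrete form of the fact that a monotone relation on the line has a convex potential. We find such sets with Dilworth's theorem [3] and the first-moment estimate for monotone subsequences [13]. The small dimension comes from the neighborliness of the moment curve [8].

## 3 The Size of Maps with Merge Context

### *3.1 Definition of the model*

An MSOM has neurons $1,\dots,m$ with weights $\boldsymbol w^j\in\mathbb R^d$ and contexts $\boldsymbol c^j\in\mathbb R^d$. For an input sequence $\mathbf x^1,\mathbf x^2,\dots$, the winner $I_t$ minimizes
$$\mathrm d_j(t)=(1-\alpha)\operatorname{dist}(\mathbf x^t,\boldsymbol w^j)+\alpha\operatorname{dist}(\mathsf c^t,\boldsymbol c^j),\qquad \mathsf c^t=(1-\beta)\boldsymbol w^{I_{t-1}}+\beta\boldsymbol c^{I_{t-1}}.$$
The initial context $\mathsf c^1$ is part of the map. Ties are resolved by a fixed priority order of the neurons; no ties occur in our simulations. The standard choice of $\operatorname{dist}$ is the squared Euclidean distance.

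### *3.2 Simulation of automata*

We use the notions of [16].

**Definition 1** *A finite automaton $A=(\Sigma,S,\delta)$ has symbols $\Sigma=\{0,\dots,k-1\}$, states $S=\{0,\dots,n-1\}$, and a transition function $\delta:S\times\Sigma\to S$. It accepts the words that lead from state $0$ to state $n-1$.*

**Definition 2** *A map simulates $A$ with delay $D$ if there are an encoding $\mathrm{enc}:\Sigma\to(\mathbb R^d)^D$ and a neuron $I_0$ with the following property. A nonempty word is accepted by $A$ if and only if $I_0$ is the last winner on its symbol-wise encoding.*

The empty word is left out because it produces no winner.

### *3.3 Bounds on neurons and dimension*

For integers $n,k,D\ge2$, put
$$M(n,k,D)=\max\Big\{n,\ \min\big\{(n^2k)^{\frac{D}{3D-1}},\ (n^{2D}k^{D-1})^{\frac1{3D-2}},\ n^{1+\frac1D}\big\}\Big\}.$$

**Theorem 1** *For every $D\ge2$ there is a constant $C_D$ with the following property. Let $n,k\ge2$ and $\alpha,\beta\in(0,1)$. Every automaton with $n$ states and $k$ symbols is simulated with delay $D$ by an MSOM with at most $C_D\,M(n,k,D)$ neurons. This holds*

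- *for the squared Euclidean distance in dimension $3k+1$, and*
- *for the $L_1$-norm in dimension $\lfloor C_D\,M(n,k,D)\rfloor+k+1$.*

*In both cases, symbol $a$ is encoded by $D$ copies of the unit vector with index $a$.*

The proof is given in Appendix A. In these maps the last winner determines the state of the automaton. Several accepting states can therefore be handled by designating a set of neurons.

The number of neurons cannot be reduced by more than a constant factor, even if the encoding is tailored to the automaton.

**Theorem 2** *For all $n,k,D\ge2$ there is an automaton with $n$ states and $k$ symbols such that every MSOM simulating it with delay $D$ has at least $M(n,k,D)/126$ neurons. The distance measure, dimension, parameters, and encoding are arbitrary.*

The proof is given in Appendix B. It uses only that a score is the sum of an input term and a term for the previous winner.

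Both proofs use another description of $M$. For $\rho\ge1$ let
$$F(\rho)=\rho^D\,\max\{1,\rho n/k\}\,\max\{1,\rho^2n/k\}^{D-1},\qquad r=\min\{\rho\ge1: F(\rho)\ge n\}.\tag{1}$$
The function $F$ is the maximum of $\rho^{3D-1}(n/k)^D$, $\rho^{3D-2}(n/k)^{D-1}$, and $\rho^D$. Setting each of these equal to $n$ gives
$$M(n,k,D)=nr.$$
Also $r\le\min\{k,n^{1/D}\}$, and $F(\theta\rho)\ge\theta^DF(\rho)$ for $\theta\ge1$. Informally, $\rho n$ neurons offer about $F(\rho)$ choices for each entry of the transition table, and $n$ choices are needed.

For Euclidean maps with a linear number of neurons, the dimension in Theorem 1 has the optimal order as well.

**Theorem 3** *For every $D\ge2$ there is $c_D>0$ with the following property. Fix $\alpha,\beta$ and the squared Euclidean distance, and let $2\le k\le n$ and $m\le n^2$. If every automaton with $n$ states and $k$ symbols is simulated with delay $D$ by at most $m$ neurons in dimension at most $d$, then $md\ge c_D\,nk$.*

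The proof is a standard count of sign patterns and is given in Appendix C.

## 4 Examples

The table lists the order of the worst-case number of neurons for delay 2 and for the delay 4 of [16].

| Alphabet, $D=2$ | Neurons | Alphabet, $D=4$ | Neurons |
|---|---|---|---|
| $k\le n^{1/2}$ | $n$ | $k\le n^{3/4}$ | $n$ |
| $n^{1/2}\le k\le n^{4/3}$ | $n^{4/5}k^{2/5}$ | $n^{3/4}\le k\le n^{8/7}$ | $n^{8/11}k^{4/11}$ |
| $n^{4/3}\le k\le n^2$ | $nk^{1/4}$ | $n^{8/7}\le k\le n^{3/2}$ | $n^{4/5}k^{3/10}$ |
| $k\ge n^2$ | $n^{3/2}$ | $k\ge n^{3/2}$ | $n^{5/4}$ |

For a fixed alphabet, the neuron count of [16] already has the right order, and the gain lies in the other resources. For example, every automaton over two symbols is simulated with delay 2 by $O(n)$ neurons in the Euclidean space $\mathbb R^7$.

## 5 Conclusions

For every fixed delay $D\ge2$, the worst-case number of neurons needed for automata simulation with the merge context is determined up to a constant factor. The alphabet has no effect on this order up to $n^{1-1/D}$ symbols, and no further effect beyond $n^{1+2/D}$ symbols.

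The constructions use real weights whose magnitude and precision have not been optimized, and we do not claim that Hebbian training finds them. The best dimension for maps of superlinear size and for the $L_1$-norm is left open, as is the best dependence of $C_D$ on $D$.

## A Proof of Theorem 1

Throughout, $D$ is fixed. Implied constants and the meaning of "large $n$" depend only on $D$. Euler's number is written $\mathrm e$.

The problem is first reduced to routing the entries of the transition table through $D$ layers (A.1, A.2). Large alphabets are handled by sorting (A.3). For the other alphabets, one construction routes half of any given set of entries (A.4), and another routes all of a sparse set (A.5). These are combined in A.6.

### *A.1 From routings to maps*

An *item* is a pair $e=(p(e),a(e))\in S\times\Sigma$. Its *target* is $\delta(e)$. A *routing* of a set $E$ of items consists of

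- disjoint finite sets $V_1,\dots,V_D$ of nodes,
- maps $v_t:E\to V_t$, and
- labels $\operatorname{lab}:V_D\to S$ with $\operatorname{lab}(v_D(e))=\delta(e)$.

Its *size* is $\sum_{t=1}^D|V_t|$. We put $V_0=S$ and $v_0(e)=p(e)$.

Step $t$ is *coherent* if there are functions $U_t$ on $V_{t-1}\times V_t$ and $W_t$ on $\Sigma\times V_t$, with values in $\mathbb R\cup\{\infty\}$, such that for every $e\in E$ the score
$$U_t(v_{t-1}(e),j)+W_t(a(e),j),\qquad j\in V_t,$$
has a finite minimum attained only at $j=v_t(e)$. The value $\infty$ can always be replaced by a sufficiently large real number.

**Lemma 1** *Suppose that $S\times\Sigma$ has a routing of size $m$ in which all steps are coherent and exactly one node has the accepting label. Then, for any $\alpha,\beta\in(0,1)$, an MSOM with $m$ neurons simulates $A$ with the encoding of Theorem 1. Dimension $3k+1$ suffices for the squared Euclidean distance, and dimension $m+k+1$ for the $L_1$-norm.*

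*Proof.* Number the nodes $1,\dots,m$, and add a start index $0$ with $\operatorname{lab}(0)=0$. For $j\in V_t$ put $W(a,j)=W_t(a,j)$ and
$$U(i,j)=\begin{cases}U_t(i,j)& t\ge2,\ i\in V_{t-1},\\ U_1(\operatorname{lab}(i),j)&t=1,\ i\in V_D\cup\{0\},\\ \infty&\text{otherwise.}\end{cases}$$
Replace $\infty$ by a large number. Start at $0$, read each symbol $D$ times, and on symbol $a$ move from $i$ to the minimizer of $U(i,\cdot)+W(a,\cdot)$. By coherence, all minimizers encountered are unique, and the node reached after each group of $D$ steps is labeled with the current state of $A$.

It remains to realize these scores by distances. We work in $\mathbb R^k\times\mathbb R^h\times\mathbb R$ and write $\mathbf 1_a$ for a unit vector. Symbol $a$ is presented as $(\mathbf 1_a,0,0)$. Put $\omega_j=-W(\cdot,j)/(2(1-\alpha))\in\mathbb R^k$. For $\zeta_i,\phi_j\in\mathbb R^h$ and $\tau_j\ge0$ to be chosen, set
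$$\boldsymbol w^j=\Big(\omega_j,\ \frac{\zeta_j-\beta\phi_j}{1-\beta},\ \beta\tau_j\Big),\qquad \boldsymbol c^j=\Big(-\frac{1-\beta}{\beta}\,\omega_j,\ \phi_j,\ -(1-\beta)\tau_j\Big).$$
The merge context after winner $i$ is $(0,\zeta_i,0)$. The initial context is $(0,\zeta_0,0)$.

*Squared Euclidean distance.* For each $i$, choose one minimizer of $U(i,\cdot)+W(a,\cdot)$ for every $a$, and let $J_i$ be the set of these at most $k$ nodes. Interpolate $U(i,\cdot)$ on $J_i$, and add a large multiple of $\prod_{j\in J_i}(X-j)^2$. This gives a polynomial $P_i$ of degree at most $2k$ such that $P_i(j)\ge U(i,j)$ for all nodes $j$, with equality on $J_i$. Replacing $U(i,j)$ by $P_i(j)$ therefore preserves unique minimizers.

Let $h=2k$ and $\phi_j=(j,j^2,\dots,j^{2k})$. Let $\zeta_i$ be $-1/(2\alpha)$ times the vector of nonconstant coefficients of $P_i$. Expanding the squares shows that, after winner $i$ and on symbol $a$, neuron $j$ has distance
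$$P_i(j)+W(a,j)+f(i)+g(j)+\kappa\tau_j^2 .$$
Here $\kappa>0$, and the functions $f,g$ do not depend on the $\tau_j$. Choose the $\tau_j$ so that $g(j)+\kappa\tau_j^2$ is constant. Then the winners are the required ones.

*$L_1$-norm.* By adding constants to $U$ and $W$ and scaling both by a common positive factor, we may assume from the outset that $-2\alpha\le U\le0$ and $-2(1-\alpha)\le W\le0$. Let $h=m$, $\phi_j=\mathbf 1_j$, and $\zeta_i=-U(i,\cdot)/(2\alpha)$. Every vector $x$ with entries in $[0,1]$ satisfies $\|x-\mathbf 1_j\|_1=\|x\|_1+1-2x_j$. Applying this to $\omega_j$ and $\zeta_i$ shows that the distance has the form
$$U(i,j)+W(a,j)+f(i)+g(j)+\kappa\tau_j,\qquad\kappa>0.$$
Again choose the $\tau_j$ so that the last two terms have a constant sum. $\square$

### *A.2 Two kinds of coherent steps*

Let $V_{t-1}$ be linearly ordered. A *chain* in $V_{t-1}\times\Sigma$ is a set that can be listed with both coordinates nondecreasing.

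**Lemma 2** *Step $t$ is coherent in each of the following cases.*

*(a) The set $V_t$ is linearly ordered, and among the items with any fixed symbol, $v_t(e)$ is a nondecreasing function of $v_{t-1}(e)$.*

*(b) The pairs $(v_{t-1}(e),a(e))$ are distinct, and for every $j\in V_t$ the pairs with $v_t(e)=j$ form a chain.*

*Proof.* Identify the ordered sets with sets of integers.

(a) Put $U_t(i,j)=-ij$. Let $j_1<\dots<j_h$ be the nodes used by symbol $a$. Choose $\theta_l$ strictly between the preimages of $j_l$ and those of $j_{l+1}$. Define
$$W_t(a,j_1)=0,\qquad W_t(a,j_{l+1})=W_t(a,j_l)+\theta_l(j_{l+1}-j_l),$$
and put $W_t(a,j)=\infty$ elsewhere. From $j_l$ to $j_{l+1}$, the score changes by $(\theta_l-i)(j_{l+1}-j_l)$. Hence it strictly decreases up to the required node and strictly increases afterwards.

(b) List the chain of node $j$ as $(i_1,a_1),\dots,(i_h,a_h)$. Define $f(i_1)=i_1a_1$, $g(a_1)=0$, and
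$$f(i_{l+1})-f(i_l)=(i_{l+1}-i_l)\frac{a_l+a_{l+1}}2,\qquad g(a_{l+1})-g(a_l)=(a_{l+1}-a_l)\frac{i_l+i_{l+1}}2 .$$
This is consistent when a coordinate repeats. Put $f=\infty$ and $g=\infty$ elsewhere. By induction, $f(i_l)+g(a_l)=i_la_l$. Consequently
$$f(i_s)+g(a_{s'})-i_sa_{s'}=\sum_{l=\min(s,s')}^{\max(s,s')-1}(i_{l+1}-i_l)\,\Big|\frac{a_l+a_{l+1}}2-a_{s'}\Big|\ \ge0 .$$
If the sum vanishes, then either $i_s=i_{s'}$, or the index $l$ in the sum nearest to $s$ with $i_{l+1}\ne i_l$ has $a_l=a_{l+1}=a_{s'}$. In both cases $(i_s,a_{s'})$ belongs to the chain.

Set $U_t(\cdot,j)=f$ and $W_t(\cdot,j)=g$. The score of $j$ at $(i,a)$ is then at least $ia$, with equality exactly on the chain of $j$. Unused nodes get infinite scores. The pair of each item lies on exactly one chain, which proves the claim. $\square$

A *chain routing* is a routing in which every fiber of $v_1$ is a chain in the naturally ordered table $S\times\Sigma$, and steps $2,\dots,D$ are coherent. Its first step is coherent too, by Lemma 2(b).

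Chain routings of disjoint item sets combine into a chain routing of the union, and their sizes add. Indeed, take disjoint copies of the nodes, and for $t\ge2$ put $U_t=\infty$ between nodes of different routings.

### *A.3 Large alphabets*

**Lemma 3** *Every automaton has a routing as required in Lemma 1 of size at most $D\lceil n^{1/D}\rceil^{D+1}$.*

*Proof.* Let $b=\lceil n^{1/D}\rceil$. Split $S$ into at most $b$ groups of at most $b^{D-1}$ states, and consider one group $G$. For each symbol $a$, sort the items of $G\times\{a\}$ by target. Write the position of $e$ in this list, counted from zero, with base-$b$ digits $\kappa_1(e),\dots,\kappa_{D-1}(e)$, least significant first.

For $1\le t<D$ define
$$v_t(e)=(\kappa_t(e),\pi_t(e))\in\{0,\dots,b-1\}\times\{0,\dots,b^{D-1}-1\}.$$
Here $\pi_t(e)$ is the rank of $v_{t-1}(e)$ among the items of $G\times\{a(e)\}$. For this rank, $V_0$ has its natural order, and later layers are ordered lexicographically with the digit first.

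Step $t$ is coherent by Lemma 2(a), applied with this order on $V_{t-1}$ and with the order on $V_t$ that compares ranks first. By induction, the digit-first order on $V_t$ sorts the items of each symbol by $(\kappa_t,\dots,\kappa_1,p)$. In particular, $V_{D-1}$ sorts them by target. Let $V_D$ be a copy of $S$ and $v_D=\delta$. The last step is coherent by Lemma 2(a). This routing of $G\times\Sigma$ has size at most $Db^D$.

Within each group, make the last scores finite, and subtract from $W_D(a,\cdot)$ its value at the accepting node. Take the union over all groups, with $U_t=\infty$ between different groups for every $t\ge1$. All accepting nodes now have input score zero. They can therefore be identified with a single node, whose context score at $i\in V_{D-1}$ is taken from the group of $i$. $\square$

### *A.4 Routing half of the items*

**Lemma 4** *Let $n,k$ be powers of two, with $n$ large and $k\le n^{1+2/D}$. Let $E$ be a set of $N=\varepsilon nk\ge n$ items. Then some set of at least $N/2$ of these items has a chain routing of size $O(n+\varepsilon^{1/5}nr)$.*

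*Proof.* **Parameters.** We have $r^2n\ge k$. Otherwise (1) gives $r^D=F(r)\ge n$, and so $r^2n\ge n^{1+2/D}\ge k$ after all. Hence
$$\max\{r,r^2n/k\}\,(r^3n/k)^{D-1}=F(r)\ge n.\tag{2}$$
Let $\rho$ be the least power of two with $\rho\ge128D\max\{1,\varepsilon^{1/5}r\}$. Since $r\le\sqrt n$ and $n$ is large, $\rho\le n$. Put
$$K^*=\max\{\rho,\rho^2n/k\},\qquad x=\frac{\rho^3n}{64D\varepsilon k}.$$
Then $K^*\ge2\varepsilon^{2/5}\max\{r,r^2n/k\}$ and $x\ge\varepsilon^{-2/5}r^3n/k\ge1$. By (2) and $D\ge2$, we get $K^*x^{D-1}\ge2n$.

Let $b$ be the power of two with $x\le b<2x$, and define
$$K_t=\min\{2n,K^*b^{t-1}\},\qquad L_t=\rho n/K_t,\qquad s=K_1/\rho .$$
These are positive integers and powers of two. Moreover $K_{t-1}\mid K_t$, $K_t\le bK_{t-1}$, and $K_D=2n$.

**Construction.** Split $E$ into at most $2n$ *classes*, each with a common target and at most $\lceil N/n\rceil\le2N/n$ items. Choose a uniformly random injection of the classes into $\mathbb Z_{2n}$, and let $\gamma(e)$ be the code of the class of $e$. Codes of two different classes agree modulo $K_t$ with probability at most $1/K_t$.

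For $t<D$ choose a uniformly random function $R_t:\Sigma\to\mathbb Z_{K_t}$, and put $R_D=0$. All random choices in this proof are independent. Item $e$ gets the *address* $u_t(e)=(y_t(e),z_t(e))$ in layer $t$, where
$$y_t(e)=\gamma(e)+R_t(a(e))\bmod K_t .$$

The coordinate $z_1$ is deterministic.

- If $k\ge\rho n$, then $K_1=\rho$ and $s=1$. Put $z_1(p,a)=p$.
- If $k<\rho n$, then $K_1\le\rho^2n/k$. Put $z_1(p,a)=\lfloor p/s\rfloor-\lfloor16a/\rho\rfloor$. Items that agree in both floors form a *box*, which has at most $K_1/16$ elements.

There are $\rho n$ possible addresses $u_1$ in the first case, and at most $K_1(n/s+16k/\rho)\le17\rho n$ in the second. In both cases,
$$\text{at most $s$ items have a given symbol and a given value of $z_1$.}\tag{3}$$

For $t\ge2$ choose uniformly random functions $H_t$ on the possible addresses of layer $t-1$ and $Z_t$ on $\Sigma$, both with values in $\mathbb Z_{L_t}$. Put
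$$z_t(e)=H_t(u_{t-1}(e))+Z_t(a(e))\bmod L_t .$$
Using least nonnegative residues, define vectors in $\mathbb Z^2$ by
$$\operatorname{in}_t(e)=\big(y_{t-1}(e),\,H_t(u_{t-1}(e))\big),\qquad g_t(a)=\big((R_t(a)-R_{t-1}(a))\bmod K_{t-1},\,Z_t(a)\big),$$
$$\operatorname{out}_t(e)=\operatorname{in}_t(e)+g_t(a(e)).$$
The last sum is taken without reduction. Its coordinates are congruent to $y_t(e)$ modulo $K_{t-1}$ and to $z_t(e)$ modulo $L_t$. Hence each address admits at most four values of $\operatorname{out}_t$.

Set $v_1=u_1$, and $v_t=(u_t,\operatorname{out}_t)$ for $t\ge2$. The total size is at most $(17+4(D-1))\rho n$, as required. Since $y_D=\gamma$, the last node determines the target.

**Deletion.** Delete every $e\in E$ for which one of the following holds, with witnesses taken from all of $E$.

1. We are in the case $k<\rho n$, and an item in the box of $e$ has a different symbol and the same value $y_1$.
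2. An item with the same symbol as $e$, but from another class, has the same address as $e$ in some layer.
3. For some $t\ge2$ there are items $e',e''$ such that $e''$ is not in the class of $e$, and
$$a(e'')=a(e)\ne a(e'),\qquad g_t(a(e'))=g_t(a(e)),$$
$$u_{t-1}(e')=u_{t-1}(e)\ne u_{t-1}(e''),\qquad u_t(e')=u_t(e'').$$

Since $R_1$ is uniformly random, rule 1 deletes at most $N/16$ items in expectation.

For rule 2, fix $e$ and consider the first layer $t$ in which its address agrees with that of the witness. For $t=1$, the expected number of witnesses is at most $s/K_1=1/\rho$ by (3). For $t\ge2$ there are at most $n$ candidates. Their codes must agree with $\gamma(e)$ modulo $K_t$, and $H_t$ must agree on two distinct arguments. This gives at most $n/(K_tL_t)=1/\rho$. So rule 2 deletes at most $DN/\rho\le N/128$ items in expectation.

For rule 3, fix $t$ and a triple with the stated conditions on symbols and classes. The equality $u_t(e')=u_t(e'')$ and the equality of the vectors $g_t$ imply $\operatorname{in}_t(e'')=\operatorname{in}_t(e')$, which in turn equals $\operatorname{in}_t(e)$. Thus the following events are necessary:

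- (i) $\gamma(e)\equiv\gamma(e'')\pmod{K_{t-1}}$, $\ y_{t-1}(e)=y_{t-1}(e')$, and $y_t(e')=y_t(e'')$;
- (ii) $z_{t-1}(e)=z_{t-1}(e')$;
- (iii) $Z_t(a(e))=Z_t(a(e'))$, and the addresses $u_{t-1}(e')$, $u_{t-1}(e'')$ are distinct and have the same image under $H_t$.

For $t<D$, exposing $\gamma,R_{t-1},R_t$ in this order shows that (i) has probability at most $K_{t-1}^{-2}K_t^{-1}$. There are at most $N^2$ pairs $(e',e'')$. For $t=D$, event (i) has probability at most $K_{D-1}^{-2}$ and requires $e',e''$ to be in one class. There are at most $2N^2/n=4N^2/K_D$ such pairs.

Given $(e',e'')$, there are at most $n$ choices of $e$. If $t\ge3$, then (ii) has probability $1/L_{t-1}$ conditionally on the codes and all the functions $R$, because of $Z_{t-1}$. If $t=2$, only $s$ choices of $e$ satisfy (ii), by (3). In both cases the resulting factor is $K_{t-1}/\rho$.

Finally, $H_t$ and $Z_t$ are independent of (i), (ii), and the addresses in layer $t-1$. So (iii) has conditional probability at most $L_t^{-2}$. The expected number of triples is therefore at most
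$$\frac{4N^2}{K_{t-1}^2K_t}\cdot\frac{K_{t-1}}{\rho}\cdot\frac{K_t^2}{\rho^2n^2}\ \le\ \frac{4N\varepsilon kb}{\rho^3n}\ \le\ \frac N{8D}.$$
In total, the expected number of deleted items is at most $N(1/16+1/128+1/8)<N/2$. Fix an outcome with at least $N/2$ survivors, and restrict the routing to them.

**Coherence.** If $k\ge\rho n$, the items in a fiber of $v_1$ have the same state, so they form a chain. Otherwise, two items of a fiber from different boxes are ordered in the same way in both coordinates. Two from the same box have the same symbol, by rule 1. Again the fiber is a chain.

Let $t\ge2$. The vector $\operatorname{in}_t$ is a function of the node in $V_{t-1}$, and $\operatorname{out}_t$ is a function of the node in $V_t$. Put
$$U_t(i,j)=\|\operatorname{out}_t(j)-\operatorname{in}_t(i)\|_2^2$$
if some survivor passes from $i$ to $j$, and
$$W_t(a,j)=-2\langle\operatorname{out}_t(j),g_t(a)\rangle$$
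if some survivor with symbol $a$ visits $j$. All other values are $\infty$.

Consider a survivor $e$ with symbol $a$ and $v_{t-1}(e)=i$. Up to a term independent of $j$, each finite score equals
$$\|\operatorname{out}_t(j)-\operatorname{in}_t(i)-g_t(a)\|_2^2 .$$
This vanishes at $v_t(e)$. Suppose that it vanishes at a node $j$ with finite score. Then some survivor $e'$ passes from $i$ to $j$, which gives $g_t(a(e'))=g_t(a)$. Also, some survivor $e''$ with symbol $a$ visits $j$.

Assume that $e''$ is not in the class of $e$. By rule 2, $u_{t-1}(e'')\ne u_{t-1}(e)$. Moreover $a(e')\ne a$, since otherwise rule 2 would place $e'$ both in the class of $e$ and in that of $e''$. So rule 3 deletes $e$, a contradiction.

Hence $e''$ is in the class of $e$, and $y_t(e'')=y_t(e)$. The two items have the same vector $\operatorname{out}_t$, and thus the same $z_t$. Therefore $j=v_t(e)$. $\square$

### *A.5 Routing all items of a sparse set*

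Each use of Lemma 4 may cost order $n$ nodes, so repeating it until no item is left could cost order $n\log n$. The next lemma allows us to stop early.

**Lemma 5** *Let $n$ be a large power of two, and let $b$ be a power of two with*
$$\tfrac12n^{1/(2D)}\le b\le\min\{n/k,\ n^{1/D}\}.$$
*Then every set $E$ of items has a chain routing of size $O(n+|E|/b^{D-1})$.*

*Proof.* The notation of A.4 is not used here. For $1\le t<D$ put $K_t=b^t$ and $\lambda_t=n/K_t\ge b$. Write $K=K_{D-1}$. For $2\le t<D$ put $g_t(a)=\lfloor a/\lambda_t\rfloor$. Since $k\le n/b$, we have $0\le g_t(a)<K_{t-1}$.

**Colors.** Split $E$ into at most $n+|E|/K$ classes, each with a common target and at most $K$ items. Number the items in each class by $\nu(e)=0,1,\dots$ in order of nondecreasing symbol. The function
$$\varphi(e)=\nu(e)+\sum_{t=2}^{D-1}g_t(a(e))$$
is strictly increasing along each class, and $\varphi<2K$. A *block* consists of the items of one class with the same value $\lfloor\varphi/b\rfloor$.

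Choose independent uniform integers $\xi\in\{0,\dots,b-1\}$, one for each block, and $\eta\in\{0,\dots,K-1\}$, one for each class. With the values belonging to $e$, put
$$\psi(e)=\nu(e)+b\lfloor\varphi(e)/b\rfloor+\xi+\eta .$$
At a change of block, the second summand gains at least $b$ and the third loses less than $b$. So $\psi$ is strictly increasing along each class. Also $0\le\psi<5K$.

For $1\le t<D$, define the color
$$\chi_t(e)=\Big(\psi(e)+\sum_{s=t+1}^{D-1}g_s(a(e))\Big)\bmod K_t .$$
Then $\chi_{D-1}=\psi\bmod K$, and
$$\chi_{t-1}(e)\equiv\chi_t(e)+g_t(a(e))\pmod{K_{t-1}}\qquad(2\le t<D).\tag{4}$$

We claim that the random integers can be chosen so that the following two properties hold.

- **(P1)** No sequence of $22\lambda_1$ items with nondecreasing symbols and strictly decreasing states has constant color $\chi_1$.
- **(P2)** For each $t<D$, at most $12\lambda_t$ items have a given symbol and a given color $\chi_t$.

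For (P1), note that $\chi_1\equiv\varphi+\xi+\eta\pmod b$. Items of one block thus have different colors, while items from distinct blocks have independent uniform colors. So $\ell$ given items have a common color with probability at most $b^{1-\ell}$. For $\ell=22\lambda_1\ge k$, the number of sequences in question is at most
$$\binom n\ell\binom{k+\ell-1}{\ell}\le(\mathrm eb/22)^\ell\,4^\ell .$$
Hence (P1) fails with probability at most $b\,2^{-\ell}\le b\,2^{-b}$.

For (P2), fix $t$, a symbol, and a color. Suppose that a class has $w$ items with this symbol. Their values $\nu$ are consecutive, and so are their values $\varphi$. Their values $\psi$ are therefore distinct and differ by less than $2w+2b$. At most $2w/K_t+3$ of them have the given color, and the expected number is $w/K_t$ because of $\eta$.

The numbers $w$ sum to at most $n$. Classes with $w\ge K_t$ thus contribute at most $5\lambda_t$. The contribution $X$ of the other classes is a sum of independent variables in $[0,5]$, with $\mathbb EX\le\lambda_t$. Hence
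$$\mathbb E\exp(X/5)\le\exp((\mathrm e-1)\lambda_t/5),\qquad \Pr(X\ge7\lambda_t)\le\exp(-\lambda_t).$$
So (P2) fails with probability at most $Dn^2\exp(-b)$. For large $n$, the two failure probabilities sum to less than one. Fix colors with both properties.

**Layers $1,\dots,D-1$.** We construct each $V_t$ with $O(n)$ nodes, such that the items at one node have a common color $\chi_t$ and distinct symbols. Items at one node of $V_0$ also have distinct symbols.

Given a linear order on $V_{t-1}$, define a strict partial order on $E$ by
$$e\prec e'\iff v_{t-1}(e)\le v_{t-1}(e')\ \text{ and }\ a(e)<a(e').$$
Items with the same symbol occupy different nodes of $V_{t-1}$. Hence every antichain can be listed with nondecreasing symbols and strictly decreasing nodes. By Dilworth's theorem [3], a finite partial order whose antichains have at most $\ell$ elements can be partitioned into at most $\ell$ chains.

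The nodes of $V_t$ will be the parts of a partition of $E$ into $\prec$-chains of constant color $\chi_t$. Such chains have distinct symbols, and step $t$ is coherent by Lemma 2(b).

For $t=1$, use the natural order on $S$. By (P1), at most $b\cdot22\lambda_1=22n$ chains suffice.

For $2\le t<D$, order $V_{t-1}$ by color, and uniformly at random within each color. Split the items with $\chi_t=c$ into two parts, according to whether $(c\bmod K_{t-1})+g_t(a(e))$ is less than $K_{t-1}$. Within one part, (4) shows that a larger value of $g_t$ means both a larger symbol and a larger color $\chi_{t-1}$. Hence $g_t$ is constant on every antichain in a part.

Fix $c$ and a value of $g_t$; there are at most $n^2$ choices. The corresponding items have symbols in an interval of length $\lambda_t$, and they have a common color $\chi_{t-1}$. Let $\ell=300\lambda_t$. By (P2), they form at most $4^\ell(12\lambda_t)^\ell$ sequences of length $\ell$ with nondecreasing symbols. Each sequence has strictly decreasing nodes with probability at most $1/\ell!\le(\mathrm e/\ell)^\ell$. So some part contains an antichain of size $\ell$ with probability at most
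$$n^2(48\mathrm e/300)^\ell\le n^22^{-b}<1 .$$
Fix an order for which this does not happen. Then $2K_t\ell=600n$ chains suffice.

**Layer $D$.** Order $V_{D-1}$ by color. Split each class into at most five parts according to $\lfloor\psi/K\rfloor$. Take these parts as the nodes of $V_D$, labeled by their targets. Along each part, $\chi_{D-1}$ strictly increases and the symbol does not decrease. The last step is therefore coherent by Lemma 2(b), and $|V_D|\le5(n+|E|/K)$. $\square$

### *A.6 Combining the routings*

We may assume that $n$ and $k$ are powers of two. To see this, round them up to powers of two $n'$ and $k'$ by adding non-accepting states and new symbols, with arbitrary new transitions. Since $2n'/k'\ge n/k$, the new function $F$ has value at least $2^Dn\ge n'$ at $2r$. So $M$ grows by a factor of at most four. Before applying Lemma 1, we discard the added items, the added symbols, and all nodes labeled with added states.

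If $k\ge n^{1+2/D}$, then $r=n^{1/D}$ and Lemma 3 gives size $O(nr)$. The same lemma covers bounded $n$. So let $n$ be large and $k<n^{1+2/D}$.

Route the items with accepting target separately. Their first layer is a copy of $S$ with $v_1(e)=p(e)$, and each later layer has a single node. This is a chain routing of size $n+D-1$ with exactly one accepting node.

Apply Lemma 4 repeatedly to the other items, each time removing those that have been routed. After $i$ rounds, the remaining set has $\varepsilon\le2^{-i}$. Hence $T$ rounds have total size
$$O\Big(\sum_{i<T}\big(n+2^{-i/5}nr\big)\Big)=O(nT+nr).$$
We show that we can stop after $T=O(r)$ rounds and route the rest with $O(n)$ nodes.

*Case $k>n^{1-1/(2D)}$.* Stop when at most $n$ items remain, and give each its own path of $D$ nodes. Then $T\le\log_2k\le2\log_2n$. By (1),
$$n\le F(r)\le r^{3D-1}\max\{1,n/k\}^D\le r^{3D-1}\sqrt n .$$
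Thus $r\ge n^{1/(6D-2)}$, and $T=O(r)$.

*Case $k\le n^{1-1/(2D)}$.* Let $b$ be the largest power of two not exceeding $\min\{n/k,n^{1/D}\}$. It satisfies the hypothesis of Lemma 5. Stop when at most $nb^{D-1}$ items remain, and route these by Lemma 5 with $O(n)$ nodes.

Put $y=k^D/n^{D-1}$. Since $k\le n$, the inequality $F(r)\ge n$ says that $y\le r^{3D-1}$. Therefore
$$k/b^{D-1}\le2^{D-1}\max\{y,y^{1/D}\}\le2^{D-1}r^{3D-1},$$
and $T\le D+(3D-1)\log_2r=O(r)$.

In both cases, discard the unused nodes from the routings of the non-accepting items, and take the union of all routings. This is a chain routing of $S\times\Sigma$ of size $O(nr)=O(M(n,k,D))$ with exactly one accepting node. Lemma 1 completes the proof; in the $L_1$ case, zero coordinates are appended to reach the stated dimension. $\square$

## B Proof of Theorem 2

Consider the automata in which symbol $0$ acts by $p\mapsto p+1\bmod n$. Let $E=S\times\{1,\dots,k-1\}$ and $N=|E|=n(k-1)$. The transitions on $E$ are arbitrary, so the family has $n^N$ members. In each member, every state is reached by a nonempty word in the symbol $0$, and any two states are distinguished by such a word.

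Suppose that every member is simulated by a map with at most $m$ neurons, and fix one map for each. We show that $m\ge nr/126$. Since $r\le k$, we may assume $m\le nk$.

**Labels.** If a neuron is the last winner for a nonempty word leading to state $q$, label it $q$. This is well defined, because the last winner determines all future winners and different states are distinguishable. Every label occurs, so $\rho=m/n\ge1$. Give all other neurons the label $0$, and number the neurons in order of nondecreasing label. The number of possible label sequences is at most
$$\binom{m+n}{n}\le2^{m+n}\le8^N .$$

**Trajectories.** For each state $p$, fix a neuron $i_p$ that is the last winner for a nonempty word leading to $p$. For $e=(p,a)\in E$, let $v_1(e),\dots,v_D(e)$ be the winners on $\mathrm{enc}(a)$ after $i_p$. Put $v_0(e)=p$. Then $v_D(e)$ has label $\delta(e)$, and $v_t(e)$ minimizes a score
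$$U_t(v_{t-1}(e),j)+W_t(a(e),j).$$
We add to $W_t(a,j)$ a sufficiently small positive multiple of the position of $j$ in the priority order. This makes $v_t(e)$ the unique minimizer.

The *signature* of the automaton consists of the label sequence and, for each $t=1,\dots,D$, the two multisets
$$\{(a(e),v_t(e)):e\in E\},\qquad\{(v_{t-1}(e),v_t(e)):e\in E\}.$$

**The signature determines the automaton.** Let two automata have the same signature and trajectories $v$ and $v'$. We have $v_0=v_0'$. Suppose that $v_{t-1}=v'_{t-1}$. With the scores of the first map, equality of the multisets gives
$$\sum_{e\in E}\big[U_t(v_{t-1}(e),v_t(e))+W_t(a(e),v_t(e))\big]=\sum_{e\in E}\big[U_t(v_{t-1}(e),v'_t(e))+W_t(a(e),v'_t(e))\big].$$
Each term on the left is at most its counterpart on the right, with equality only if $v_t(e)=v'_t(e)$. Hence $v_t=v'_t$. By induction $v_D=v_D'$, and the common labels give the same transition function.

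**Counting.** The number of multisets of size $N$ from a set of size $X$ is
$$\binom{X+N-1}{N}\le\big(\mathrm e(1+X/N)\big)^N .$$
The values of $X$ that occur are as follows.

- For the pairs $(a,v_t)$, we have $X=(k-1)m$ and $1+X/N\le2\rho$.
- For the pairs $(v_0,v_1)$, we have $X=nm$ and $1+X/N\le3\max\{1,\rho n/k\}$.
- For the pairs $(v_{t-1},v_t)$ with $t\ge2$, we have $X=m^2$ and $1+X/N\le3\max\{1,\rho^2n/k\}$.

There must be at least $n^N$ signatures. Taking $N$th roots and using $D\ge2$, we obtain
$$n\le8\,(6\mathrm e^2)^DF(\rho)\le126^DF(\rho)\le F(126\rho).$$
Hence $r\le126\rho$, that is, $m\ge M(n,k,D)/126$. $\square$

## C Proof of Theorem 3

We use Warren's bound [19], in the form that allows zero signs [9]: if $s\ge v$, then $s$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8\mathrm e\Delta s/v)^v$ sign vectors in $\{-,0,+\}^s$. For $s<v$ there are at most $3^v$. In either case, $s$ quadratic polynomials have at most $(16\mathrm es)^v$ sign vectors.

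The $n^{n(k-1)}$ automata of Appendix B accept different sets of nonempty words. Indeed, $\delta(p,a)$ is determined by the exponents $j$ for which $0^pa0^j$ is accepted. Appendix B also shows that $m\ge n\ge k$.

Pad all vectors with zeros to dimension $d$. The weights, contexts, initial context, and encoding are then described by
$$v=2md+d+kDd\le(D+3)md$$
real variables. There are at most $m+1$ context descriptors and $kD$ input vectors. For each combination of these, and each pair of neurons, the difference of the two distances is a polynomial of degree at most two. This gives at most $2kDm^3$ polynomials.

Number the neurons in priority order. The accepted words are determined by the sign vector, the number of neurons actually present, and the index $I_0$. Consequently
$$n^{n(k-1)}\le m^2\,(32\,\mathrm e\,kDm^3)^{(D+3)md}.$$
Since $2\le k\le n$ and $m\le n^2$, the right side is at most $n^{Cmd}$, where $C$ depends only on $D$. Thus $md\ge n(k-1)/C\ge nk/(2C)$. $\square$
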